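# Structure Learning with Optimal Side Information: A Jump in Sample Complexity at $k^{3/4}$ Non-Adaptively Chosen Ising Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ Ising models that share an unknown graph on a known cluster of $p$ vertices. The shared graph has at most $k$ edges, all of a fixed weight $\lambda>0$, and is to be recovered up to edit distance $\theta k$ for a fixed $\theta\in(0,1)$. The known conditions for a pair of such models are exponential in a power of $k$, and the second model changes them only by constant factors. This paper asks how far they can be improved when the side information is the best possible. The non-shared parts are known, may have arbitrary real weights, and are chosen, possibly at random, before any sample is seen.

For $3\sqrt k\le p\le k^{O(1)}$, the sample complexity is shown to jump. With $O(k^{3/4}\log p)$ suitable graphs, one sample from each suffices. With at most $k^{3/4}/\log^4k$ graphs, every choice requires at least $\exp(k^{1/8-o(1)})$ samples per graph. For $\sqrt k\le K\le k^{3/4}/\log^4k$, the logarithm of the sample complexity is $\sqrt{k/K}$ up to polylogarithmic factors. For smaller $K$, the two bounds do not match.

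## 1 Introduction

Graphical models of related systems often agree on part of their structure. Samples from one model are then side information about the others. Sihag and Tajer [2019] formalize this for two ferromagnetic Ising models that coincide on a cluster of vertices, and they study approximate recovery of graphs with at most $k$ edges. At a fixed edge weight, their necessary condition grows as $e^{\Omega(\sqrt k)}$, and their sufficient condition can be as large as $e^{\Theta(k)}$. The second graph contributes only constant factors, such as the factor 2 in equation (52) of their supplement.

These conditions concern the worst case over the non-shared parts. That case includes two identical graphs, where the second one merely doubles the data. It therefore does not show what side information can achieve. A non-shared part can pull apart spins that the shared graph holds together, and several graphs can do so in different ways. This paper determines, up to logarithmic factors, how many graphs are needed to remove the exponential cost when their non-shared parts are chosen optimally in advance.

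### 1.1 Related Work

For a single edge-bounded graph, lower bounds exponential in $\lambda\sqrt k$ appear in [Santhanam and Wainwright, 2012] and [Shanmugam et al., 2014] for exact recovery, and in [Scarlett and Cevher, 2016] for approximate recovery. The closest work, [Sihag and Tajer, 2019], extends such bounds to pairs. The exponential bounds in these papers rest on spins that almost always agree. A non-shared part can destroy that agreement, so they do not apply to optimal side information.

Kim and Park [2026] analyze transfer learning from given auxiliary Ising models under closeness and curvature conditions. Dutt et al. [2021] reduce the exponential cost by observing dynamics far from equilibrium, which is a different observation model. We know of no earlier bound of the present kind that holds for every choice of the non-shared parts.

Several ingredients are borrowed. Lemma 1 adapts the correlation estimators and dithering of one-bit compressed sensing [Plan and Vershynin, 2013; Dirksen and Mendelson, 2021]. The lower bound uses sampling by exponential races [Maddison et al., 2014], Gaussian perturbations as in the study of multiple valleys [Chatterjee, 2014], and the Margulis–Russo formula [Russo, 1981]. Lemma 6 is in the spirit of the isolation lemma [Mulmuley et al., 1987].

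### 1.2 Contributions

For fixed $\lambda$ and $\theta$, and for non-shared parts chosen before sampling, we prove the following.

- Suitable random signed non-shared parts allow recovery from $O(k^{3/4}\log p)$ graphs with one sample each. For every $K$, they allow recovery from $\exp(O(\sqrt{k\log p/K}+\log p))$ samples per graph.
- If $K\le k^{3/4}/\log^4k$, then no non-shared parts, of any size or interaction order, bring $\log n$ below $\min\{k^{1/4},\sqrt{k/K}\}/\log^9k$.

The second result is the main one. Its ensemble is a dense random graph on about $\sqrt k$ vertices with a hidden rank-one component. The graph carries order $k$ bits, and one might hope to learn one bit per vertex from each model. The rank-one component prevents this, because it freezes the spins whenever too many are left free. We show that, while $\log n$ is somewhat below $k^{1/4}$, the $n$ samples from any one model can be reproduced from about $k^{1/4}+\log^2n$ bits about the edges. The two terms balance at $\log n=k^{1/8}$, which is the height of the jump.

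## 2 Graph Model

Let $V=\{1,\dots,p\}$ be the shared cluster, and let $H$ be an unknown graph on $V$ with at most $k$ edges. Our $p$ and $k$ correspond to $\lfloor\eta p\rfloor$ and $\gamma k$ in [Sihag and Tajer, 2019].

For $j\in\{1,\dots,K\}$, the graph $\mathcal G_j$ consists of $H$, with weight $\lambda$ on every edge, and a known *private part*. The private part has additional vertices, and edges of arbitrary real weights with at least one endpoint outside $V$. In the zero-field Ising model on $\mathcal G_j$, the spins in $V$ have the law

$$f_j^H(x)\ \propto\ w_j(x)\exp\Big(\lambda\sum_{uv\in H}x_ux_v\Big),\qquad x\in\{-1,1\}^p, \tag{1}$$

where $w_j>0$ does not depend on $H$. Given these spins, the private spins carry no further information about $H$.

**Definition 1.** A *design* is a choice of the $K$ private parts. It may be random, but it is drawn independently of $H$ before any sample is observed, and it is revealed to the decoder.

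## 3 Problem Formulation

A decoder receives the design and $n$ independent samples from each of the $K$ models, and it returns a graph $\hat H$.

**Definition 2.** The sample complexity $n^*(K)$ is the least $n\ge1$ for which some design and decoder satisfy

$$\max_{H:\ |H|\le k}\ \mathbb P\big[\,|H\triangle\hat H|>\theta k\,\big]\le\tfrac14 . \tag{2}$$

The probability is over the design and the samples.

Throughout, $\lambda>0$ and $\theta\in(0,1)$ are fixed, $k$ is sufficiently large in terms of them, and $p\ge3\sqrt k$. The constants $c,C,C_1,\dots$ are positive and depend only on $\lambda$ and $\theta$. Logarithms are natural.

## 4 Sample Complexity: Main Results

### 4.1 Sufficient Conditions

**Theorem 1.** *The following bounds are attained by random designs in which each graph has one private vertex, whose edges have signed real weights.*

*(i) If $K\ge Ck^{3/4}\log p$, then $n^*(K)=1$, and the decoder runs in polynomial time.*

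*(ii) For every $K\ge1$,*

$$\log n^*(K)\le C\Big(\sqrt{\tfrac{k\log p}{K}}+\log p\Big).$$

The decoder in (ii) is an exhaustive search. For a pair of graphs, (ii) shows that one well-chosen side graph makes $\exp(O(\sqrt{k\log p}+\log p))$ samples sufficient, whatever the degrees of $H$.

### 4.2 Necessary Conditions

**Theorem 2.** *If $K\le k^{3/4}/\log^4k$, then*

$$\log n^*(K)\ \ge\ \frac{\min\{k^{1/4},\sqrt{k/K}\}}{\log^9k}\ \ge\ \frac{k^{1/8}}{\log^9k}.$$

*This remains true if a design may use arbitrary positive functions $w_1,\dots,w_K$ in (1).*

In particular, the bound holds for every fixed collection of non-shared parts, ferromagnetic or not. Table 1 compares the two theorems, which together give the following.

**Corollary 1.** *Let $3\sqrt k\le p\le k^{O(1)}$ and $K=\lfloor k^\alpha\rfloor$, with $\alpha$ fixed and $k\to\infty$. Then*

$$n^*(K)=\begin{cases}\exp\big(k^{(1-\alpha)/2+o(1)}\big), & 1/2\le\alpha<3/4,\\ 1, & \alpha>3/4.\end{cases}$$

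*Table 1: Conditions on $\log n$ for $3\sqrt k\le p\le k^{O(1)}$, up to polylogarithmic factors.*

| Number of graphs | Necessary | Sufficient |
|---|---|---|
| $1\le K\le\sqrt k$ | $k^{1/4}$ | $\sqrt{k/K}$ |
| $\sqrt k\le K\le k^{3/4}/\log^4k$ | $\sqrt{k/K}$ | $\sqrt{k/K}$ |
| $K\ge Ck^{3/4}\log p$ | $0$ | $0$ |

## 5 Conclusion

At a fixed edge weight, no non-adaptive choice of $k^{3/4-\varepsilon}$ graphs makes approximate recovery possible from polynomially many samples. With $O(k^{3/4}\log p)$ graphs, one sample each is enough. We have not determined the exponent for $K<\sqrt k$, and Theorem 2 does not cover designs that adapt to earlier samples.

## A Proofs of Sufficient Conditions

Join a private vertex $o$ to each $v\in V$ with weight $b_v$. Multiplying a sample by the spin at $o$ gives a sample from

$$f_b^H(x)\propto\exp\Big(\langle b,x\rangle+\lambda\sum_{uv\in H}x_ux_v\Big).$$

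It therefore suffices to choose field vectors $b$. Put $\varepsilon=\theta/100$. Degrees and adjacency ($\sim$) refer to $H$ unless stated otherwise.

**Lemma 1.** *For every $D\ge1$, there are a design of $\lceil C_1D^{3/2}\log p\rceil$ graphs and a polynomial-time decoder, using one sample per graph, with the following property. With probability at least $0.99$, the output contains at most $\varepsilon k$ non-edges, and it misses at most $\varepsilon k$ of the edges that have an endpoint of degree at most $D$.*

*Proof.* Set $\sigma=(4+4/\lambda)\sqrt D$ and $\rho=\varepsilon/(512\sigma)$. Treat each vertex of each graph independently. With probability $\rho$, the vertex $v$ is *free*: $s_v=0$ and $b_v$ is uniform on $[-\lambda\sigma,\lambda\sigma]$. Otherwise $s_v$ is a uniform sign, and $v$ is pinned to $s_v$. Pinning is the limit of $b_v=\beta s_v$ as $\beta\to\infty$. A large finite $\beta$ changes the law of the data arbitrarily little, so we analyze the limit.

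Fix $v$, and condition all expectations on $v$ being free. Put

$$y=\lambda\sum_{w\sim v}s_w,\qquad \zeta_v=\tanh\Big(b_v+\lambda\sum_{w\sim v}X_w\Big)-\tanh(b_v+y).$$

The first term of $\zeta_v$ is the conditional mean of $X_v$. Hence, for $u\ne v$,

$$\mu_{uv}\triangleq\mathbb E[s_uX_v]=\mathbb E[s_u\tanh(b_v+y)]+\mathbb E[s_u\zeta_v]. \tag{3}$$

The first term on the right vanishes if $u\not\sim v$. Suppose that $u\sim v$ and $\deg v\le D$. By Chebyshev's inequality, $|y-\lambda s_u|\le\lambda\sigma/2$ with probability at least $3/4$. The first term is then at least

$$\frac{1-\rho}{2}\cdot\frac34\cdot\frac1{2\lambda\sigma}\int_{-\lambda\sigma/2}^{\lambda\sigma/2}\big[\tanh(z+\lambda)-\tanh(z-\lambda)\big]dz\ \ge\ \frac{3(1-\rho)\tanh2}{4\sigma}\ \ge\ \frac1{2\sigma}.$$

If $v$ has $N$ free neighbors, then $|\zeta_v|\le\tanh(b_v+y+\lambda N)-\tanh(b_v+y-\lambda N)$. Integrating over $b_v$ gives $\mathbb E\zeta_v^2\le2\mathbb E|\zeta_v|\le4\rho\deg(v)/\sigma$. The $s_u$ are orthogonal with norms at most one, so Bessel's inequality gives

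$$\sum_v\sum_{u\ne v}\big(\mathbb E[s_u\zeta_v]\big)^2\le\frac{8\rho k}{\sigma}=\frac{\varepsilon k}{64\sigma^2}.$$

Thus the last term of (3) exceeds $1/(8\sigma)$ in absolute value for at most $\varepsilon k$ ordered pairs.

Estimate $\mu_{uv}$ by averaging $s_uX_v$ over the graphs in which $v$ is free. By the Chernoff and Hoeffding bounds, $C\rho^{-1}\sigma^2\log p$ graphs make all estimation errors smaller than $1/(8\sigma)$, with probability at least $0.999$. Output $uv$ if the estimate of $\mu_{uv}$ or of $\mu_{vu}$ exceeds $1/(4\sigma)$. Errors of the two stated kinds can occur only at the exceptional pairs. $\square$

In the rest of this appendix, the fields are independent $N(0,\sigma^2)$ variables, with $\sigma=40\lambda\sqrt{k\log k}$.

**Lemma 2.** *Consider a graph with at most $2k$ vertices and at most $k$ edges of weight $\lambda$. For every vertex set $N$, we have $\mathbb E|\sum_{z\in N}X_z|\le3\sqrt{|N|}$, where the expectation includes the fields.*

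*Proof.* Let $\delta_w^{(j)}$ be the maximum of $\mathbb P[X_w\ne\operatorname{sign}b_w]$ over all deterministic ways of pinning at most $j$ vertices other than $w$. Under any pinning of at most $j$ vertices,

$$\mathbb E\Big|\sum_{z\in N}X_z\Big|\le\sqrt{|N|}+j+2\sum_{z\in N}\delta_z^{(j)}. \tag{4}$$

Given the fields, $X_w$ has mean $\tanh(b_w+t)$, where $t$ does not depend on $b_w$. By Jensen's inequality, $t$ lies between the conditional means of $\lambda\sum_{z\sim w}X_z$ given $X_w=-1$ and given $X_w=1$, with adjacency taken in the given graph. The integral of $\mathbb P[X_w\ne\operatorname{sign}b_w\mid b]$ over $b_w\in\mathbb R$ equals $\log(2\cosh t)\le1+|t|$. Applying (4) with $w$ also pinned gives

$$\delta_w^{(j)}\le\frac1\sigma\Big[1+2\lambda\Big(\sqrt{\deg w}+j+1+2\sum_{z\sim w}\delta_z^{(j+1)}\Big)\Big].$$

The adjacency matrix has norm at most $\sqrt{2k}$. So, for large $k$,

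$$\|\delta^{(j)}\|_2\le\tfrac16(j+2)+\tfrac12\|\delta^{(j+1)}\|_2 .$$

These norms are bounded, and iteration gives $\|\delta^{(0)}\|_2\le1$. Now apply (4) and the Cauchy–Schwarz inequality. $\square$

Define the *overlap* of a pair $uv$ by

$$O_{uv}(b)\triangleq\sum_{x_{V\setminus\{u,v\}}}\ \min_{x_u,x_v}f_b^H(x).$$

**Lemma 3.** *Let $uv$ be an edge whose endpoints have degrees at most $D'\le k$. Draw $K_2$ independent field vectors, and set $L=C_2(1+D'/\sqrt k+\sigma/\sqrt{K_2})$. With probability at least $1-2\varepsilon$, one of them satisfies $O_{uv}(b)\ge e^{-2\lambda-6L}/16$.*

*Proof.* Isolated vertices can be ignored. Let $Q_b$ be the model with $u$ and $v$ deleted. Put $A_u=\lambda\sum_{z\sim u,\,z\ne v}x_z$ and $\alpha_u=\mathbb E_{Q_b}A_u$, and define $A_v,\alpha_v$ likewise. For $s,t\in\{-1,1\}$, put

$$\Gamma_{st}=\log\mathbb E_{Q_b}e^{s(A_u-\alpha_u)+t(A_v-\alpha_v)}\ge0,\qquad\Gamma=\sum_{s,t}\Gamma_{st}.$$

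None of these quantities depends on $b_u$ or $b_v$.

Write $sA_u+tA_v=\langle\nu,x\rangle$ and $M(b)=\mathbb E_{Q_b}\langle\nu,X\rangle$. If $\nu=0$, then $\Gamma_{st}=0$. Otherwise, convexity gives $\Gamma_{st}\le M(b+\nu)-M(b)$, and a Gaussian change of measure yields

$$\mathbb E\Gamma_{st}\le\mathbb E\big[M(b)\,(e^{\kappa\xi-\kappa^2/2}-1)\big].$$

Here $\kappa=\|\nu\|_2/\sigma\le2\lambda\sqrt{D'}/\sigma$, and $\xi=\langle\nu,b\rangle/(\sigma\|\nu\|_2)$ is standard normal. When $|\xi|\le10\sqrt{\log k}$, the second factor is at most $C\sqrt{D'/k}$ in absolute value. Lemma 2 gives $\mathbb E|M|\le6\lambda\sqrt{D'}$. The remaining values of $\xi$ contribute $o(1)$, since $|M|\le2\lambda k$. Therefore $\mathbb E\Gamma\le C(1+D'/\sqrt k)$.

By Markov's inequality and Lemma 2, with probability at least $1-\varepsilon$ we have $\Gamma\le L$ and $|\alpha_u|,|\alpha_v|\le\sigma$. Conditionally on this, the event

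$$|b_u+\alpha_u|\le L,\qquad|b_v+\alpha_v|\le L \tag{5}$$

has probability at least $\pi(L/\sigma)^2$, where $\pi(z)=\mathbb P[|\xi+1|\le z]$. We have $\pi(z)\ge c\min\{z,1\}$, and $\pi(z)\to1$ as $z\to\infty$. So a large $C_2$ gives $\big(1-(1-\varepsilon)\pi(L/\sigma)^2\big)^{K_2}\le2\varepsilon$ for every $K_2\ge1$.

Finally, assume (5) and $\Gamma\le L$. The configuration with $x_u=s$, $x_v=t$ and remaining spins $x$ has probability

$$Q_b(x)\,e^{s(b_u+A_u)+t(b_v+A_v)+\lambda st}/Z,\qquad\text{where } Z\le4e^{\lambda+2L+\Gamma}.$$

Jensen's inequality gives $\mathbb E_{Q_b}(|A_u-\alpha_u|+|A_v-\alpha_v|)\le\Gamma+\log4$. A second application gives $O_{uv}(b)\ge e^{-\lambda-2L-\Gamma}/(4Z)$, which proves the lemma. $\square$

### A.1 Proof of Theorem 1

For (i), apply Lemma 1 with $D=\sqrt{2k/\varepsilon}$. At most $\sqrt{2\varepsilon k}$ vertices have larger degree, and they span at most $\varepsilon k$ edges. The edit distance is at most $3\varepsilon k$.

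For (ii), first suppose that $K\ge4C_1\log p$. Use at most half of the graphs for Lemma 1, with $D=(K/(4C_1\log p))^{2/3}$, and put $D'=\min\{k,4k/(\varepsilon D)\}$. At most $\varepsilon k$ edges have both degrees above $D$ and one above $D'$. For smaller $K$, omit this stage and put $D'=k$.

Use $K_2=\lceil K/2\rceil$ graphs with Gaussian fields. In both cases, the number $L$ in Lemma 3 is at most $C(1+\sqrt{k\log p/K})$. Call an edge *exposed* if it meets the overlap bound of Lemma 3 in one of these graphs. With probability at least $0.9$, all but $20\varepsilon k$ of the edges with both degrees at most $D'$ are exposed.

Let $H'$ be a graph that lacks an exposed edge $uv$, and let $b$ expose that edge. For every setting of the other spins,

$$\sum_{x_u,x_v}x_ux_v\log\big(f_b^{H'}(x)/f_b^H(x)\big)=-4\lambda .$$

One of the four logarithms thus has absolute value at least $\lambda$. Consequently,

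$$1-\sum_x\sqrt{f_b^H(x)f_b^{H'}(x)}\ \ge\ \tfrac12(1-e^{-\lambda/2})^2\,O_{uv}(b)\ \ge\ ce^{-6L}. \tag{6}$$

There are at most $p^{2k}$ candidate graphs. Retain those whose likelihood on the Gaussian-field data is at least $p^{-3k}$ times the maximum. By Markov's inequality and a union bound, $H$ is retained with probability at least $1-p^{-k}$. By (6) and the Chernoff bound with exponent $1/2$, a given $H'$ lacking an exposed edge is retained with probability at most $p^{3k/2}\exp(-cne^{-6L})$. This is at most $p^{-3k}$ for $n=\lceil Cke^{6L}\log p\rceil$.

Thus, with probability at least $1-2p^{-k}$, the intersection of the retained graphs lies in $H$ and contains every exposed edge. Output its union with the graph from the first stage. The edit distance is at most $23\varepsilon k<\theta k$, and the total failure probability is below $1/4$. $\square$

## B Proofs of Necessary Conditions

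Besides the Hoeffding, Chernoff and bounded-differences inequalities, we use the following standard facts [Boucheron et al., 2013; Vershynin, 2018]. Here $h$ is a standard Gaussian vector.

- **Gaussian concentration.** If $\varphi$ is $A$-Lipschitz, then $\mathbb P[|\varphi(h)-\mathbb E\varphi(h)|>tA]\le2e^{-t^2/2}$. Its mean and median differ by at most $A$.
- **Symmetrization and contraction.** For independent centered $Y_i\in[-1,1]$ and a finite set $T$, we have $\mathbb E\max_{t\in T}|\langle Y,t\rangle|\le\sqrt{2\pi}\,\mathbb E\max_{t\in T}|\langle h,t\rangle|$.
- **Sudakov–Fernique.** If every increment of one centered Gaussian process has variance at most that of the same increment of another, then the first process has no larger expected maximum.
- **Sauer–Shelah.** A subset of $\{-1,1\}^m$ with VC dimension $d$ has at most $(m+1)^d$ elements.

### B.1 Ensemble Construction

Set

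$$m=\big\lfloor\sqrt{3(1+\theta)k}\big\rfloor\le p,\qquad\ell=\log m,\qquad\tau=10\sqrt\ell,\qquad\gamma=\frac1{12\tau^2}.$$

Draw $g\sim N(0,I_m)$. For each pair $e=uv$ in $\{1,\dots,m\}$, put

$$q_e=\tfrac13+\gamma g_ug_v .$$

If $\max_u|g_u|>\tau$, put $q_e=1/3$ instead. Thus $q_e\in[1/4,5/12]$ always. Given $g$, let the variables $a_e\sim\mathrm{Bernoulli}(q_e)$ be independent, and let $H=\{e:a_e=1\}$.

The next lemma takes the place of the divergence bound in a Fano argument.

**Lemma 4.** *Fix any positive function $w$ in (1). Suppose that*

$$L\triangleq(1+1/\lambda)\log(nm^{12})\le\sqrt m/\ell^8 .$$

*There are an auxiliary variable $U$, independent of $(g,a)$, and a self-delimiting bit string $M$, determined by $(g,a,U)$, with two properties.*

*(a) Some function of $(M,g,U)$ has, given $(g,a)$, the law of $n$ independent samples from (1).*

*(b) The expected length of $M$ is at most $C(\sqrt m\,\ell^3+L^2\ell^{12})$.*

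### B.2 Proof of Theorem 2

Suppose that (2) holds with $\log n\le\min\{k^{1/4},\sqrt{k/K}\}/\log^9k$. This minimum is at least $k^{1/8}$, so $L\le C\min\{k^{1/4},\sqrt{k/K}\}/\log^9k$, and Lemma 4 applies.

Draw $H$ from the ensemble. Condition on the design, and apply the lemma to each graph with independent auxiliary variables. The concatenated string has expected length at most

$$CK(\sqrt m\,\ell^3+L^2\ell^{12})=o(k).$$

With probability $1-o(1)$, we have $\max_u|g_u|\le\tau$ and $|\sum_ug_u|\le\tau\sqrt m$. In that case $\sum_eq_e=(1+\theta)k/2+O(\sqrt k)$. Hence $|H|\le k$ with probability $1-o(1)$, and the decoder succeeds with probability at least $3/4-o(1)$.

On the other hand, $q_e\le1/2$, so every fixed graph has expected distance at least $\sum_eq_e$ from $H$. For $g$ as above, Hoeffding's inequality shows that it lies within $\theta k$ of $H$ with probability at most $e^{-c_0k}$, where $c_0=c_0(\theta)>0$.

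Condition also on $g$, the auxiliary variables and the decoder's randomness. The edges remain independent with probabilities $q_e$, and $\hat H$ is a function of the string. Strings of length at most $c_0k$ therefore contribute a success probability of at most $2^{c_0k+1}e^{-c_0k}=o(1)$. Longer strings have unconditional probability $o(1)$. This is a contradiction. $\square$

### B.3 Proof of Lemma 4

Write $x_e=x_ux_v$ for $e=uv$, and put $Y_e=a_e-q_e$ and $v_e=q_e(1-q_e)\in[3/16,1/4]$. Define

$$a(x)=\sum_ea_ex_e,\qquad Y(x)=\sum_eY_ex_e,\qquad Y_u(x)=\sum_{e\ni u}Y_ex_e,\qquad Y^\circ=\sum_eY_e(1-2q_e).$$

A *state* is an element of $\{-1,1\}^m$ modulo global sign. For states $y$ and $z$, let $y\triangle z$ be a smallest vertex set whose flip turns one into the other. Their *cut* is $\{e:y_e\ne z_e\}$. It has $d(m-d)$ elements, where $d=|y\triangle z|$.

#### Step 1: The samples depend only on near-maximizers

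Under (1), the state of the first $m$ spins has probability proportional to $W(x)e^{\lambda a(x)}$, for some $W>0$ that does not depend on $H$. Given this state, the rest of the sample is independent of $H$ and can be generated from $U$.

Give each state $x$ an independent rate-one Poisson process, and include these processes in $U$. Divide the arrival times of $x$ by $W(x)e^{\lambda a(x)}$. Merge the processes, and let $S_1<S_2<\cdots$ be the resulting times. The states attached to the first $n$ arrivals are independent samples.

Let $T_x$ be the first arrival of $x$ before rescaling. Put

$$c(x)=\lambda^{-1}\log\frac{W(x)}{T_x},\qquad F_a(x)=c(x)+a(x),\qquad\mathcal N=\{x:F_a(x)\ge\max F_a-L\}.$$

The function $c(\cdot)$ is independent of $(g,a)$. Almost surely no two of its values differ by an integer, so no $F_a$ has ties.

The set $\mathcal N$ consists of the states that arrive by time $e^{\lambda L}S_1$. Rescale the merged process to have rate one. Then $\mathbb P[S_1<m^{-6}]$ and $\mathbb P[S_n>nm^6]$ are at most $m^{-6}$, and $\mathbb E|\mathcal N|\le e^{\lambda L}$. Hence, with probability $1-O(m^{-6})$,

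$$\text{all } n \text{ samples lie in }\mathcal N,\qquad|\mathcal N|\le e^{(\lambda+1)L}. \tag{7}$$

On this event, it suffices for $M$ to specify $\mathcal N$ and the values of $a(\cdot)$ on it.

#### Step 2: The rank-one component confines the near-maximizers

For a set of states $\mathcal A$, define its width by $\omega(\mathcal A)=\mathbb E_h\max_{x\in\mathcal A}|\langle h,x\rangle|$.

**Lemma 5.** *Let $c'$ be any fixed function of the state, and let $\Delta\ge\tau^2m$. Let $\mathcal A$ be the set of states at which $c'(x)+\langle g,x\rangle^2$ is within $\Delta$ of its maximum. Then $\mathbb P[\omega(\mathcal A)>10\sqrt\Delta]\le m^{-45}$.*

*Proof.* Normalize $\max c'=0$, and let $\Phi\ge0$ be the maximum in the statement. Let $h$ be independent of $g$. We bound $|\langle h,x\rangle|$ on $\mathcal A$ according to the size of $|\langle g,x\rangle|$.

Suppose that $x\in\mathcal A$ has $|\langle g,x\rangle|\le\sqrt\Delta$. Then $\Phi\le2\Delta$, and $x$ lies in the deterministic set $\mathcal D=\{c'\ge-2\Delta\}$. It follows that $\max_{z\in\mathcal D}|\langle g,z\rangle|\le2\sqrt\Delta$. By Gaussian concentration, the maxima over $\mathcal D$ for $g$ and for $h$ differ by at most $2\tau\sqrt m$, except with probability $4m^{-50}$. Outside this event, all such $x$ have $|\langle h,x\rangle|\le4\sqrt\Delta$.

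Next, fix $A\ge4\sqrt\Delta$ and consider the states with $A/4\le|\langle g,x\rangle|\le A/2$. Define

$$\beta=\sqrt\Delta/A,\qquad g'=\sqrt{1-\beta^2}\,g+\beta h,\qquad G(g)=\max_x\big[c'(x)+\min\{\langle g,x\rangle^2,A^2\}\big].$$

Evaluating at a maximizer $x_0$ for $g$ gives

$$G(g')\ge G(g)-\beta^2A^2-2A\beta|\langle h,x_0\rangle|\ge G(g)-3\Delta,$$

except with probability $2m^{-50}$. The pair $(g,g')$ is exchangeable. So, with the same exceptional probability, $G(g')\le G(g)+3\Delta\le\Phi+3\Delta$.

Take $x\in\mathcal A$, with its sign chosen so that $\mu=\langle g,x\rangle\in[A/4,A/2]$. The last inequality gives

$$\min\{\langle g',x\rangle^2,A^2\}\le\mu^2+4\Delta<A^2 .$$

Hence $\langle g',x\rangle\le\mu+8\Delta/A$, and so $\beta\langle h,x\rangle\le\beta^2\mu+8\Delta/A$. This gives $\langle h,x\rangle\le9\sqrt\Delta$. The same argument applies to $-h$.

When $\max_u|g_u|\le\tau$, it takes only $O(\ell)$ dyadic values of $A$ to cover all remaining states. Therefore $\max_{x\in\mathcal A}|\langle h,x\rangle|\le9\sqrt\Delta$, except with probability $m^{-48}$ over $(g,h)$. Outside a set of $g$ of probability $2m^{-48}$, the median over $h$ is thus at most $9\sqrt\Delta$, and the mean is at most $10\sqrt\Delta$. $\square$

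Let $\bar F(x)=c(x)+\sum_eq_ex_e$, so that $F_a=\bar F+Y$. When $\max_u|g_u|\le\tau$, the function $\bar F$ equals $\frac\gamma2(c'(x)+\langle g,x\rangle^2)$ up to an additive constant, with $c'$ independent of $g$. Put

$$\mathcal S_t=\{x:\bar F(x)\ge\max\bar F-t\},\qquad\mathcal S=\mathcal S_{m\ell^2}.$$

Apply Lemma 5 with $\Delta=2t/\gamma$. With probability at least $1-m^{-40}$, we have $\omega(\mathcal S_t)\le500\sqrt{\ell t}$ for all $t=2^im\ell^2\le4m^2$, $i\ge0$. Until the end of Step 4, fix $g$ and $c(\cdot)$ for which this holds. The set $\mathcal S$ is then fixed, and the $a_e$ are still independent.

A set of VC dimension $d$ has width at least $d\sqrt{2/\pi}$. The Sauer–Shelah lemma therefore gives

$$\log|\mathcal S|\le\sqrt m\,\ell^3. \tag{8}$$

Since $\sum_e(x_e-y_e)^2\le m\|x-y\|_2^2$, contraction and the Sudakov–Fernique inequality give

$$\mathbb E\max_{x\in\mathcal S_t}|Y(x)|\le C\sqrt m\,\omega(\mathcal S_t),\qquad\mathbb E\max_{x\in\mathcal S}|Y_u(x)|\le C\omega(\mathcal S).$$

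By bounded differences, with probability at least $1-m^{-40}$ we have, for all $t=2^im\ell^2$ and all $u$,

$$\max_{x\in\mathcal S_t}|Y(x)|\le\frac t8,\qquad\max_{x\in\mathcal S}|Y_u(x)|\le\sqrt m\,\ell^2,\qquad|Y^\circ|\le m\ell^2. \tag{9}$$

The first bound is automatic for $t\ge4m^2$.

Under (9), a state in $\mathcal S_t\setminus\mathcal S_{t/2}$ has $F_a(x)\le\max F_a-t/4$. Since $L<m$, it follows that $\mathcal N\subseteq\mathcal S$.

#### Step 3: Few vertices can flip near the maximizer

Let $X(a)$ be the maximizer of $F_a$ over $\mathcal S$. Say that $a_e$ *points toward* $y$ if $a_e=(1+y_e)/2$. The indicator of this event is

$$\pi_e(y)+Y_ey_e, \tag{10}$$

where $\pi_e(y)\in[1/4,3/4]$ is its probability. Turning $a_e$ toward $y$ increases $F_a(y)-F_a(z)$ by 2 if $e$ is in the cut of $y$ and $z$. Otherwise it leaves this difference unchanged.

Set $r=\ell^3L$ and $B=3\ell^4L\le\sqrt m/\ell^3$. For $y\in\mathcal S$, define

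$$\psi_u(a,y)=\max\Big\{e^{-(F_a(y)-F_a(z))/B}:\ z\in\mathcal S,\ u\in y\triangle z,\ |y\triangle z|\le r\Big\},\qquad\Psi=\sum_u\psi_u,$$

where an empty maximum is zero. Thus $\Psi$ is a smoothed count of the vertices that can be flipped cheaply near $y$.

**Lemma 6.** $\mathbb E\,\Psi(a,X(a))^2\le C(B\ell^2+r)^2$.

*Proof.* Let $\chi=\mathbf 1\{X(a)=y\}$. Superscripts $\uparrow$ and $\downarrow$ denote evaluation with $a_e$ set toward and away from $y$. For any function $\varphi$ of $a$,

$$\mathbb E[Y_ey_e\varphi]=v_e\,\mathbb E[\varphi^\uparrow-\varphi^\downarrow]. \tag{11}$$

We have $\chi^\uparrow\ge\chi^\downarrow$ and $\psi_u^\uparrow\le\psi_u^\downarrow\le e^{2/B}\psi_u^\uparrow$. Also $\psi_u\le1$ whenever $\chi=1$. Put $m_j=\mathbb E\,\Psi(a,X(a))^j$. For $j\in\{0,1\}$, we bound

$$I_j=\sum_{y\in\mathcal S}\sum_ev_e\,\mathbb E\big[(\chi^\uparrow-\chi^\downarrow)(\Psi^\uparrow)^j\big]$$

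from both sides. The failure of (9) contributes $O(m^{-37})$ to each estimate.

*Upper bound.* Applying (11) to $\chi\Psi^j$ gives

$$I_j=\mathbb E\big[Y(X(a))\,\Psi(a,X(a))^j\big]+\sum_{y,e}v_e\,\mathbb E\big[\chi^\downarrow\big((\Psi^\downarrow)^j-(\Psi^\uparrow)^j\big)\big].$$

The last sum vanishes for $j=0$. For $j=1$ it is at most $\sum_{y,e}\mathbb E[\chi(\Psi-\Psi^\uparrow)]$, because $v_e\le1-\pi_e(y)$.

Fix a state $z$ attaining the maximum that defines $\psi_u(a,y)$. Then $\psi_u-\psi_u^\uparrow$ vanishes unless $e$ is in the cut of $y$ and $z$. This cut has at most $rm$ elements, and for each of them $\psi_u-\psi_u^\uparrow\le2\psi_u/B$. With (9), we obtain

$$I_j\le\big(m\ell^2+2jrm/B\big)m_j+1. \tag{12}$$

*Lower bound.* Apply (11) to $\chi\psi_u\Psi^j$, and sum over $e\ni u$:

$$\sum_{e\ni u}v_e\mathbb E\big[(\chi^\uparrow-\chi^\downarrow)(\psi_u\Psi^j)^\downarrow\big]=\mathbb E\big[Y_u(y)\chi\psi_u\Psi^j\big]+\sum_{e\ni u}v_e\mathbb E\big[\chi^\uparrow\big((\psi_u\Psi^j)^\downarrow-(\psi_u\Psi^j)^\uparrow\big)\big]. \tag{13}$$

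Summed over $y$ and $u$, the left side is at most $2e^4I_j$. The first term on the right sums to at least $-\sqrt m\,\ell^2m_{j+1}-1$, by (9).

Since $v_e\ge\pi_e(y)/4$, the last sum in (13) is at least

$$\frac14\,\mathbb E\Big[\chi\Psi^j\sum_{e\ni u}(\psi_u^\downarrow-\psi_u)\Big].$$

Take $z$ as before. By (9) and (10), at least $(m-1)/4-\sqrt m\,\ell^2-r\ge m/5$ pairs $e\ni u$ point toward $y$ and lie in the cut of $y$ and $z$. Each has $\psi_u^\downarrow-\psi_u\ge2\psi_u/B$. Therefore

$$2e^4I_j\ \ge\ \Big(\frac m{10B}-\sqrt m\,\ell^2\Big)m_{j+1}-2\ \ge\ \frac m{20B}\,m_{j+1}-2. \tag{14}$$

Combining (12) and (14) gives $m_1\le CB\ell^2$, and then $m_2\le C(B\ell^2+r)m_1+C$. $\square$

#### Step 4: Few centers cover all near-maximizers

The set $\mathcal N$ may contain states far from $X(a)$. We cover them by states that become the maximizer after a small change in $a$.

Put $s=1/(m\ell^2)$. Using fresh randomness in $U$, include each pair $e$ in a set $R$ independently with probability $sv_e$. By Chernoff bounds, with probability $1-O(m^{-6})$,

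$$|R|\le m\quad\text{and}\quad R\text{ has maximum degree at most }\ell. \tag{15}$$

Let $a^y$ be $a$ with every coordinate in $R$ set toward $y$. Call $y\in\mathcal S$ a *center* if $X(a^y)=y$.

For fixed $y$, the law of $a^y$ has the following density with respect to the law of $a$:

$$\prod_e\Big(1+\frac s2Y_e(y_e+1-2q_e)\Big)\le\exp\Big(\frac s2\big(Y(y)+Y^\circ\big)\Big).$$

Let $\mathcal E$ be the event that (9) and (15) hold. On $\mathcal E$, the value of $|Y(y)|+|Y^\circ|$ at $a^y$ is at most $4m\ell^2$, so the density there is at most $e^2$. Changing measure and summing over $y$ gives, for every $\varphi\ge0$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{y\text{ center}}\varphi(a^y,y)\Big]\le e^2\,\mathbb E\,\varphi(a,X(a)). \tag{16}$$

Now assume (7) and (9). Given $z\in\mathcal N$, let $y=X(a^z)$. Passing from $a^z$ to $a^y$ only turns coordinates toward $y$, so $y$ is a center. Let $P(y,z)$ be the set of pairs in the cut of $y$ and $z$ at which $a$ points toward $y$. From $F_{a^z}(y)\ge F_{a^z}(z)$ we get

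$$2|R\cap P(y,z)|\le F_a(y)-F_a(z)\le L. \tag{17}$$

In particular, $y\in\mathcal N$.

Consider any two states $y,z\in\mathcal N$ with $|y\triangle z|>r$. By (9) and (10),

$$|P(y,z)|\ge\frac{rm}8+\frac{Y(y)-Y(z)}2\ge\frac{rm}{16}.$$

Given $a$, the count $|R\cap P(y,z)|$ has mean at least $3\ell L/256$. It is at most $L/2$ with probability at most $e^{-c\ell L}$. By (7), there are at most $e^{2(\lambda+1)L}$ such pairs, and $\mathcal N$ does not depend on $R$. So, except with probability $O(m^{-6})$, none of these pairs satisfies (17). In that case every $z\in\mathcal N$ has a center $y$ with $|y\triangle z|\le r$.

For this center, (15) gives

$$F_{a^y}(y)-F_{a^y}(z)\le L+2r\ell\le B .$$

Consequently,

$$y\triangle z\subseteq T(y)\triangleq\{u:\psi_u(a^y,y)\ge1/3\},\qquad|T(y)|\le3\Psi(a^y,y). \tag{18}$$

#### Step 5: The string

The exceptional events of Steps 1, 2 and 4 have total probability $O(m^{-6})$. If one of them occurs, $M$ lists all of $a$. This contributes $o(1)$ to the expected length.

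Otherwise, $M$ lists the following for each center $y$:

- the index of $y$ in $\mathcal S$, which is a set determined by $(g,U)$;
- the value $a(y)$ and the set $T(y)$;
- the value $\sum_{e\ni u}a_ey_e$ for each $u\in T(y)$;
- the values $a_e$ for all $e\subseteq T(y)$.

If $z$ is obtained from $y$ by flipping a set $J\subseteq T(y)$, then

$$a(z)=a(y)-2\sum_{u\in J}\sum_{e\ni u}a_ey_e+4\sum_{e\subseteq J}a_ey_e .$$

By (18), the triple $(M,g,U)$ therefore determines $F_a$ on a superset of $\mathcal N$. It thus determines $\mathcal N$ and, by Step 1, the samples. This proves (a).

By (8), a center costs at most $C(\sqrt m\,\ell^3+|T(y)|^2)$ bits. Using (16), (18) and Lemma 6, the expected length is at most

$$C\big(\sqrt m\,\ell^3+(B\ell^2+r)^2\big)\le C\big(\sqrt m\,\ell^3+L^2\ell^{12}\big).$$

This proves (b). $\square$

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

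S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, 2021.

A. Dutt, A. Y. Lokhov, M. Vuffray, and S. Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. In *International Conference on Machine Learning*, 2021.

J. Kim and S. Park. Transfer learning in high-dimensional Ising models. arXiv:2607.03005, 2026.

C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. In *Advances in Neural Information Processing Systems*, 2014.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 2013.

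L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.

N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.

J. Scarlett and V. Cevher. On the difficulty of selecting Ising models with approximate recovery. arXiv:1602.03647, 2016.

K. Shanmugam, R. Tandon, A. G. Dimakis, and P. Ravikumar. On the information theoretic limits of learning Ising models. arXiv:1411.1434, 2014.

S. Sihag and A. Tajer. Structure learning with side information: Sample complexity. In *Advances in Neural Information Processing Systems*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
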